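# Multiplying Out the Join: A Short Proof of Asymptotic Normality under Block Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The error guarantees of PilotDB for joins rest on a central limit theorem (CLT) for $k$ tables that are sampled by blocks with unequal sample sizes. The published proof combines induction, a multivariate CLT, the Cramér–Wold device, and the delta method. Other proofs compute covariances across tables or analyze conditional distributions. We show that none of these steps is needed. Each table's sampling error is an operator of norm at most $n_t^{-1/2}$, and these norms multiply. The theorem then follows from the one-table CLT in two short paragraphs. The same proof covers sampling with replacement, sampling without replacement, and Bernoulli sampling, with no condition on the ratios of the sample sizes. We also show that the theorem can fail after division by the standard deviation, and we determine exactly when it holds for fixed tables.

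## 1 Introduction

Approximate query processing (AQP) estimates aggregates from samples, and it usually controls the error with a normal approximation. Joins complicate this, because one sampled block takes part in many output rows. For their system PilotDB, Zhu et al. [1] state that a join aggregate remains asymptotically normal when several tables are sampled with different sample sizes. We call this result the *join theorem* [1, Theorem 4.7]. It supplies the normal interval behind their a priori error guarantee [1, Theorem 3.1].

We ask three things of a proof of the join theorem:

- **(P1)** It covers any number of tables and any sample sizes, with or without replacement.
- **(P2)** It computes no covariance involving more than one table.
- **(P3)** The only CLT it uses is the scalar one for a single table.

We know of no earlier proof with all three properties (Table 1). Earlier proofs either *linearize* the estimator or *condition* on one of the samples.

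**Table 1: Proofs of normality for averages over a product of independent samples.**

| Proof | Setting | CLT used | Work across tables |
|---|---|---|---|
| Zhu et al. [1] | $k$ tables, block counts held fixed | multivariate | induction, Cramér–Wold, delta method |
| Projection [5, 6] | independent draws | scalar | projection lemma, covariances of overlapping terms |
| Rubin and Chauvet [7] | $k$ tables, survey designs | one per table | exact variance decomposition |
| Tian et al. [8] | two tables, no replacement | stratified permutation | covariance of the interaction term |
| Sudijono et al. [11] | two tables, no replacement | quantitative (Wasserstein) | conditional normal approximation |
| **This paper** | $k$ tables, three samplers | scalar | multiplying $k$ norms |

**Multiplying out.** We write each sample average as the exact average plus an error, and we expand the product over the tables. This expansion is classical [3, 4], and we claim no credit for it. The simplification lies in how its higher-order terms are discarded. We do not compute their variances or use their orthogonality. We apply the one-table variance bound once per factor.

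**The precise statement.** As printed, the join theorem has a limit that depends on the sample sizes, and it specifies no scaling. We prove it at every scale up to a sharp threshold. For bounded joins, this includes the printed scale and the usual square-root scale, with no nondegeneracy assumption.

Our contributions are the following:

1. We give a proof of the join theorem that achieves P1, P2, and P3 (§3).
2. We derive the a priori guarantee from it without a lower bound on the variance (§4).
3. We show that our scaling condition is sharp, and that for fixed tables the proof reaches every case in which the standardized statement is true (§5).

## 2 Overview

We first describe the difficulty (§2.1). We then fix the queries and samplers (§2.2), the one-table facts we use (§2.3), and the meaning of convergence (§2.4).

### 2.1 Background and Challenges

**Dependence.** Two tuples of sampled blocks are dependent when they share a block. Without replacement, they are dependent even when they share none. A direct variance calculation must follow every pattern of overlap.

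**Dimension.** The proof in [1] applies a multivariate CLT to vectors with one coordinate per block. Without replacement, however, the sample can grow only if the table grows. We therefore need bounds that do not depend on the number of blocks.

### 2.2 Supported Queries and Samplers

Table $t\in\{1,\dots,k\}$ has $N_t$ blocks. The number $\mathcal J(a_1,\dots,a_k)$ is the aggregate of the join of blocks $a_1,\dots,a_k$. The function $\mathcal J$ is arbitrary.

The tables are sampled independently. Each uses one of three samplers:

- $n_t$ uniform draws with replacement;
- $n_t$ uniform draws without replacement;
- Bernoulli sampling at rate $\theta_t$, in which case $n_t=\theta_tN_t\ge1$.

Let $m_t(b)$ be the number of times block $b$ is selected. Define three operators that act on argument $t$ of a function:

$$
P_tf=\frac1{N_t}\sum_b f(b),\qquad \hat P_tf=\frac1{n_t}\sum_b m_t(b)f(b),\qquad \Delta_t=\hat P_t-P_t .
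$$

An unsampled table has $\Delta_t=0$, and we set $n_t=\infty$ for it. Operators of different tables commute. The block-level mean and its unbiased estimate are

$$
\mu=P_1\cdots P_k\,\mathcal J,\qquad \hat\mu=\hat P_1\cdots\hat P_k\,\mathcal J .
$$

Multiplying by $N_1\cdots N_k$ gives the corresponding `SUM` or `COUNT`.

We write $\sigma^2=\mathrm{Var}[\hat\mu]$ and $n=\min_t n_t$. The *marginal* of table $t$ is $f_t=\big(\prod_{i\ne t}P_i\big)\mathcal J$.

For a possibly random function $g$ of some block indices, $\|g\|^2$ is the expectation of the average of $g^2$ over those indices. For a random variable, $\|\cdot\|$ is the $L^2$ norm. We measure the size of the join by

$$
M=\max\Big\{\|\mathcal J\|,\ \max_{t,b}|f_t(b)|\Big\}\le\max|\mathcal J| .
$$

### 2.3 One-Table Facts

Both facts are classical and hold for all three samplers. Appendix A.6 gives their sources.

**Fact 1 (Variance).** For every function $f$ on table $t$, we have $\mathbb E[\Delta_tf]=0$ and $\mathbb E[(\Delta_tf)^2]\le\|f\|^2/n_t$.

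**Fact 2 (CLT).** Take a sequence of tables, sample sizes, functions $f$, and constants $c>0$. If $c\max|f|/n_t\to0$ and $\mathrm{Var}[c\,\Delta_tf]\to\tau^2<\infty$, then $c\,\Delta_tf\xrightarrow{D}\mathcal N(0,\tau^2)$.

Here $\mathcal N(0,0)$ is the point mass at zero.

### 2.4 Convergence Semantics

Limits are taken along a sequence of instances with $k$ fixed. The tables, the function $\mathcal J$, and the sample sizes may all change.

The join theorem is printed as

$$
\hat\mu-\mu\xrightarrow{D}\mathcal N(0,\mathrm{Var}[\hat\mu])\quad\text{as all }n_t\to\infty. \tag{1}
$$

Since the right side moves, (1) is a comparison between the law of $c(\hat\mu-\mu)$ and $\mathcal N(0,c^2\sigma^2)$ at some scale $c$. The *literal* reading takes $c=1$, the *classical* reading takes $c=\sqrt n$, and the *standardized* reading takes $c=1/\sigma$. One theorem will treat all three.

## 3 Normal Approximation for Join Queries

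**Statistical Intuition.** For two tables,

$$
\hat\mu=(P_1+\Delta_1)(P_2+\Delta_2)\mathcal J=\mu+\Delta_1f_1+\Delta_2f_2+\Delta_1\Delta_2\mathcal J .
$$

The two middle terms are independent one-table errors. In the last term, each $\Delta_t$ shrinks the norm by a factor of $n_t^{-1/2}$, whatever happened in the other table. That term is therefore of order $1/n$. More tables only add more terms of this kind.

**Formal Description.** The following lemma is the only estimate that involves more than one table. All proofs are in Appendix A.

**Lemma 3.1.** *Write $\hat\mu-\mu=\Lambda+R$, where $\Lambda=\sum_t\Delta_tf_t$. Then*

$$
\|R\|\le\|\mathcal J\|\sum_{|S|\ge2}\ \prod_{t\in S}n_t^{-1/2}\le\frac{2^k\|\mathcal J\|}{n},
\qquad\text{and}\qquad
\sigma\le\frac{2^k\|\mathcal J\|}{\sqrt n},
$$

*where $S$ ranges over subsets of $\{1,\dots,k\}$.*

**Theorem 3.2.** *Let $c>0$ be scale factors with $cM/n\to0$. If $c^2\sigma^2\to\tau^2<\infty$, then*

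$$
c\,(\hat\mu-\mu)\xrightarrow{D}\mathcal N(0,\tau^2).
$$

The three readings of (1) are three choices of $c$.

**Corollary 3.3 (Join theorem).** *Let all $n_t\to\infty$, at arbitrary relative rates.*

*(a) Suppose $M$ is bounded, as it is whenever $\mathcal J$ is bounded. For $c=1$ and for $c=\sqrt n$, the Lévy distance between the law of $c(\hat\mu-\mu)$ and $\mathcal N(0,c^2\sigma^2)$ tends to zero.*

*(b) If $\sigma>0$ and $M/(n\sigma)\to0$, then $(\hat\mu-\mu)/\sigma\xrightarrow{D}\mathcal N(0,1)$.*

Part (b) includes the usual nondegenerate case. Suppose $M$ is bounded, and consider the table with the smallest sample. Suppose its marginal has variance at least a constant $s^2>0$, and it is sampled with replacement or at a rate of at most $1/2$. The variance formulas in Appendix A.6 then give

$$
\sigma\ge\|\Lambda\|-\|R\|\ge s/\sqrt{2n}-O(1/n),
$$

so $M/(n\sigma)\to0$.

## 4 A Priori Error Guarantees

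We now connect Theorem 3.2 to the planning procedure of [1, Procedure 1]. Let $\mu>0$. The user requests relative error $e$ with confidence $p$. Put $p'=p+\delta_1+\delta_2<1$, and let $z$ be the $(1+p')/2$ quantile of $\mathcal N(0,1)$.

A pilot query returns a sampling plan $\Theta$ and numbers $L_\mu,U_V>0$ with $z\sqrt{U_V}\le eL_\mu$. As in that procedure, the pilot bounds are inputs that satisfy

$$
\mathbb P[\mu\ge L_\mu]\ge1-\delta_1,\qquad \mathbb P[\sigma^2(\Theta)\le U_V]\ge1-\delta_2 .
$$

The second bound refers to the plan actually selected. The final query draws fresh samples according to $\Theta$.

**Theorem 4.1.** *(a) If every plan satisfies $\mathbb P[|\hat\mu-\mu|\le z\sigma]\ge p'$, then $\mathbb P[|\hat\mu-\mu|\le e\mu]\ge p$.*

*(b) Without that premise, fix $p,\delta_1,\delta_2$, and suppose every plan that can be selected has $n\ge n_0$. If $M/(n_0e\mu)\to0$, then $\liminf\mathbb P[|\hat\mu-\mu|\le e\mu]\ge p$.*

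Part (a) is [1, Theorem 3.1], with the premise that its proof uses made explicit. That proof is already a union bound, and we do not claim to shorten it. Part (b) replaces the premise with a condition on the sample sizes. It applies even when the standardized error is not normal.

## 5 Evaluation

We test the strength of the result with two mathematical questions:

1. Can the scaling condition of Theorem 3.2 be relaxed (§5.1)?
2. Does the proof miss a valid case when the tables are fixed (§5.2)?

### 5.1 The Scaling Condition Is Sharp

**Example 5.1.** Take two tables. Let $x=1$ on half of the blocks of each table and $x=-1$ on the rest, and put $\mathcal J(a,b)=x(a)x(b)$. Let $n_1=n_2=n\to\infty$, sampling with replacement or at rates of at most $1/2$. Then $M=1$, $\mu=0$, and

$$
\hat\mu=(\Delta_1x)(\Delta_2x).
$$

The two factors are independent, and each has variance between $1/(2n)$ and $1/n$. So $c=1/\sigma$ satisfies $1\le cM/n\le2$. By Fact 2, $\hat\mu/\sigma$ converges in distribution to a product of two independent standard normals. This limit has characteristic function $(1+u^2)^{-1/2}$, so it is not normal.

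Hence the condition $cM/n\to0$ cannot be weakened to boundedness, and the standardized reading of (1) is false without an extra hypothesis. The example is an ordinary query. With one row per block, $(1+\mathcal J)/2$ is the `COUNT` of an equi-join on a binary key, and it has the same standardized error under both fixed-size samplers.

### 5.2 The Proof Covers Every Valid Case for Fixed Tables

The argument of [1] keeps the block counts and $\mathcal J$ fixed. Sample sizes can then grow only with replacement. In this setting we have an exact criterion.

**Proposition 5.2.** *Fix the tables and a nonconstant $\mathcal J$. Sample with replacement, and let all $n_t\to\infty$. Then $(\hat\mu-\mu)/\sigma\xrightarrow{D}\mathcal N(0,1)$ if and only if $\|R\|/\sigma\to0$.*

The "if" direction is the proof of Theorem 3.2 again. By Lemma 3.1, the criterion holds at all relative rates when every marginal is nonconstant. For $k=2$, one nonconstant marginal is enough.

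For $k\ge3$, the rates can matter. Take $\mathcal J=x(a_1)x(a_2)+x(a_3)$ and $n_1=n_2=m$, so that $\|R\|=1/m$ and $\|\Lambda\|=n_3^{-1/2}$. The standardized limit is normal for $n_3=m$ and is not normal for $n_3=m^3$.

For growing tables, Corollary 3.3(b) gives only a sufficient condition. A sparse join can be asymptotically normal even though $R$ carries most of its variance. Neither our argument nor the delta-method argument of [1] establishes the standardized limit in that case. For two tables, see [8, 11].

## 6 Related Work

**Sampling for Joins.** Haas et al. [2] established asymptotic normality for join estimators built from samples of equal size. Zhu et al. [1] extend their approach to unequal sizes. They represent the estimator as an inner product of two random vectors and induct on the number of tables. These vectors have one coordinate per block, so the argument does not directly apply to growing tables.

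**Linearization.** With replacement, $\hat\mu$ is a multi-sample U-statistic [5]. Expanding in the error of an empirical measure goes back to von Mises [4] and Hoeffding [3]. Our $\Lambda$ is the Hájek projection, and the terms we expand into are the Hoeffding components. The textbook proof [6, Chapters 11–12] shows that $R$ is negligible by counting overlaps and invoking the projection lemma. For finite populations, Rubin and Chauvet [7] develop a variance decomposition in any number of dimensions. Tian et al. [8] use the Hoeffding decomposition for two-sided experiments.

These are the proofs closest to ours, and we keep their outline. We replace their multi-table variance analysis with the standard principle that operator norms multiply under tensor products. An exact variance formula is still useful for estimating $\sigma$, but the limit theorem does not need one.

**Conditioning.** Juillard et al. [9] derive a two-dimensional CLT from a theorem on two-phase sampling. Masoero et al. [10] prove a quantitative CLT for doubly randomized designs. Sudijono et al. [11] simplify that proof by conditioning on one sample and applying Goldstein's Wasserstein bound [12].

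These results concern two tables and require a normal approximation for conditional laws. In return, [10, 11] give explicit error bounds, which we do not.

**Degenerate Limits.** Non-normal limits like the one in Example 5.1 are classical for degenerate U-statistics [6, Chapter 12]. Wei et al. [17] study them for unequal sample sizes. The "only if" direction of Proposition 5.2 uses the known fact that nonlinear polynomials in Gaussian variables have heavier tails than a Gaussian [16, Chapter 6].

## 7 Conclusion

The join theorem of PilotDB follows from two facts about a single table. The variance bound, applied once per factor, removes every term that involves two or more sampling errors. The one-table CLT handles the remaining terms. The proof is the same for all three samplers and all ratios of sample sizes, and its scaling condition is sharp.

## A Proofs of Theoretical Statements

Sections A.1 and A.2 contain the whole proof of the main theorem.

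### A.1 Proof of Lemma 3.1

Let $g$ be a function that has argument $t$ and depends only on the samples of other tables. Fix those samples and the other arguments, apply Jensen's inequality and Fact 1, and average. This gives

$$
\|P_tg\|\le\|g\|,\qquad \|\Delta_tg\|\le n_t^{-1/2}\|g\|. \tag{2}
$$

Now multiply out:

$$
\hat\mu=\prod_t(P_t+\Delta_t)\,\mathcal J=\sum_S\ \prod_{t\in S}\Delta_t\prod_{t\notin S}P_t\ \mathcal J .
$$

Each table appears once in each term. Applying (2) one factor at a time therefore bounds the norm of term $S$ by $\|\mathcal J\|\prod_{t\in S}n_t^{-1/2}$. The empty set contributes $\mu$, and the singletons contribute $\Lambda$. Summing the bounds over $|S|\ge2$ bounds $\|R\|$, and summing them over $|S|\ge1$ bounds $\sigma$. ∎

### A.2 Proof of Theorem 3.2

By Lemma 3.1, $\|cR\|\le2^kcM/n\to0$. The triangle inequality then gives $\|c\Lambda\|\to\tau$. The variables $Y_t=c\,\Delta_tf_t$ are independent and centered, so $\sum_t\mathrm{Var}[Y_t]\to\tau^2$.

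Every subsequence has a further subsequence along which each $\mathrm{Var}[Y_t]$ converges to some $\tau_t^2$, with $\sum_t\tau_t^2=\tau^2$. Since $c\max|f_t|/n_t\le cM/n\to0$, Fact 2 gives $Y_t\xrightarrow{D}\mathcal N(0,\tau_t^2)$ along it. By independence and $\|cR\|\to0$,

$$
c(\hat\mu-\mu)=\sum_tY_t+cR\xrightarrow{D}\mathcal N(0,\tau^2).
$$

The limit does not depend on the subsequence, so the whole sequence converges. ∎

### A.3 Proof of Corollary 3.3

For (a), both choices of $c$ satisfy $cM/n\to0$, and Lemma 3.1 shows that $c\sigma\le2^kM$ is bounded. Every subsequence thus has a further subsequence along which $c^2\sigma^2$ converges to some $\tau^2$. Along it, both laws converge to $\mathcal N(0,\tau^2)$, so their Lévy distance tends to zero.

For (b), take $c=1/\sigma$ in Theorem 3.2. ∎

### A.4 Proof of Theorem 4.1

Call a plan *safe* if $z\sigma\le e\mu$. When both pilot bounds hold, $z\sigma\le z\sqrt{U_V}\le eL_\mu\le e\mu$. The selected plan is therefore unsafe with probability at most $\delta_1+\delta_2$.

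Let $\eta\ge0$ be the least number such that every selectable safe plan has $\mathbb P[|\hat\mu-\mu|>e\mu]\le1-p'+\eta$. Conditioning on the pilot, the overall failure probability is at most

$$
\delta_1+\delta_2+1-p'+\eta=1-p+\eta .
$$

Under the premise of (a), $\eta=0$.

For (b), suppose $\eta$ does not tend to zero. Along a subsequence, choose safe plans whose failure probabilities exceed $1-p'$ by a fixed amount. Put $c=1/(e\mu)$. Then $cM/n\to0$ and $c\sigma\le1/z$, so we may also assume $c\sigma\to\tau\le1/z$. By Theorem 3.2, the failure probabilities converge to $\mathbb P[\tau|Z|>1]\le1-p'$, where $Z$ is standard normal. This is a contradiction. ∎

### A.5 Proof of Proposition 5.2

Since $\mathcal J$ is nonconstant, $\sigma>0$.

**If.** Take $c=1/\sigma$. The proof in A.2 needs only $\|cR\|\to0$ and the hypothesis of Fact 2 for each nonzero $Y_t$. A constant marginal gives $Y_t=0$. A marginal with variance $s_t^2>0$ satisfies

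$$
s_t/\sqrt{n_t}\le\|\Lambda\|\le\sigma+\|R\|=O(\sigma).
$$

Hence $c\max|f_t|/n_t=O(n_t^{-1/2})\to0$, as required.

**Only if.** For each table, choose an orthonormal basis $1,h_{t,1},\dots,h_{t,N_t-1}$ of functions under the uniform distribution. Put $G_{t,j}=\sqrt{n_t}\,\hat P_th_{t,j}$. The vector $G$ is centered, has identity covariance, and has independent parts for different tables. By the multivariate CLT, it converges in distribution to a standard Gaussian vector $Z$.

Expanding $\mathcal J$ in the product basis gives $(\hat\mu-\mu)/\sigma=Q(G)$. Here $Q$ is a polynomial with no constant term, and each monomial uses at most one variable per table. These monomials in $G$ are orthonormal, and the linear part of $Q(G)$ is $\Lambda/\sigma$. So the squared coefficients of $Q$ sum to $1$, and those of degree at least two sum to $\|R\|^2/\sigma^2$.

Suppose $\|R\|/\sigma$ does not tend to zero. Along a subsequence, the coefficients converge to those of a polynomial $Q_\infty$ of degree at least two, and $Q(G)\xrightarrow{D}Q_\infty(Z)$. The top homogeneous part of $Q_\infty$ is nonzero. Hence there are $\varepsilon>0$ and an open cone on which $|Q_\infty(y)|\ge\varepsilon|y|^2$ for all large $|y|$. It follows that $\mathbb E\exp(Q_\infty(Z)^2/4)=\infty$. This expectation is finite for a standard normal variable, so the limit is not $\mathcal N(0,1)$. ∎

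### A.6 Sources of Facts 1 and 2

Fix a table with $N$ blocks and sample size $n$, and drop the table index. Let $s^2=\|f\|^2-(Pf)^2$.

**Fact 1.** Each block has $\mathbb E[m(b)]=n/N$, so $\mathbb E[\Delta f]=0$. The standard formulas for $\mathrm{Var}[\Delta f]$ are

$$
\frac{s^2}{n},\qquad \frac{N-n}{N-1}\cdot\frac{s^2}{n},\qquad \frac{(1-\theta)\|f\|^2}{n}
$$

with replacement, without replacement, and under Bernoulli sampling, respectively. Each is at most $\|f\|^2/n$. For $N=1$ without replacement, $\Delta f=0$.

**Fact 2.** If $\tau=0$, use Chebyshev's inequality. For $\tau>0$, treat each sampler separately.

With replacement or under Bernoulli sampling, $c\,\Delta f$ is a sum of independent centered terms bounded by $2c\max|f|/n\to0$. The Lindeberg–Feller theorem [6, Chapter 2] applies.

Without replacement, we use the theorem of Erdős, Rényi, and Hájek [13, 14], in the form of [15, Theorem 1]. With $v=Ns^2/(N-1)$, it states that the standardized sample mean converges to $\mathcal N(0,1)$ whenever

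$$
\frac{\max_b\,(f(b)-Pf)^2}{\min(n,N-n)\,v}\to0 .
$$

Since $n^2\,\mathrm{Var}[\Delta f]=n(N-n)v/N\le\min(n,N-n)\,v$, this ratio is at most $(2c\max|f|/n)^2/\mathrm{Var}[c\,\Delta f]$, which tends to zero.
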